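\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsbsy,bbm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\mD}{\boldsymbol D}
\newcommand{\mE}{\boldsymbol E}
\newcommand{\mF}{\boldsymbol F}
\newcommand{\mG}{\boldsymbol G}
\newcommand{\mId}{\boldsymbol I}
\newcommand{\mK}{\boldsymbol K}
\newcommand{\mM}{\boldsymbol M}
\newcommand{\mN}{\boldsymbol N}
\newcommand{\mQ}{\boldsymbol Q}
\newcommand{\mR}{\boldsymbol R}
\newcommand{\mW}{\boldsymbol W}
\newcommand{\mDelta}{\boldsymbol\Delta}
\newcommand{\vi}{\boldsymbol 1}
\newcommand{\vf}{\boldsymbol f}
\newcommand{\vg}{\boldsymbol g}
\newcommand{\vn}{\boldsymbol n}
\newcommand{\vq}{\boldsymbol q}
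\newcommand{\vz}{\boldsymbol z}
\newcommand{\vphi}{\boldsymbol\phi}
\newcommand{\vpsi}{\boldsymbol\psi}
\newcommand{\vpi}{\boldsymbol\pi}
\newcommand{\uX}{\underline X}
\newcommand{\ind}[1]{\mathbbm{1}\{#1\}}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Tail asymptotics of drawup times]{Tail asymptotics of drawup times for Markov-modulated AIMD processes and mean-reverting diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We find the tail asymptotics of the time $\tau_a$ at which a Markov-modulated additive-increase and multiplicative-decrease process first exceeds its running infimum by $a$, assuming that all initial and transition probabilities of the phase are positive.
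For every sufficiently high starting level, the exponential decay carries a growing stretched-exponential factor. Hence the Laplace transform of $\tau_a$ is not a quotient of entire functions, in contrast with the spectrally negative L\'evy case.
If the decay rate in the window $[y,y+a]$ has a unique, analytic and nondegenerate minimum below the starting level, then
$\Pr(\tau_a>t)\sim Ct^{-5/6}\exp(-\theta_*t+\kappa t^{1/3})$
with an explicit $\kappa>0$, and the conditioned infimum follows a deterministic curve on the scale $t^{-1/3}$.
In the scalar case, for all parameter values, the correction is a power of $t$ below a critical starting level and has exponent $1/3$ from that level on.
The same $t^{1/3}$ law holds for smooth, strongly mean-reverting diffusions under the analogous nondegeneracy condition, which we verify for the Ornstein--Uhlenbeck process.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}
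An additive-increase and multiplicative-decrease (AIMD) process climbs at constant speed and loses a fixed fraction of its level at Poisson epochs.
It is a standard model of congestion control~\cite{DGR} and one of the simplest processes with partial resetting.
Its exit problems were studied by van der Hofstad, Kapodistria, Palmowski and Shneer~\cite{HKPS} and, under Markov modulation, by D'Auria and Palmowski~\cite{DP}.
The aim of this line of work is to describe the laws of exit times through a few scale functions, as in the theory of spectrally negative L\'evy processes.

The exit time that fits this programme least well is the \emph{drawup time} $\tau_a$, the first passage over $a$ of the process reflected at its running infimum.
For a spectrally negative L\'evy process the reflected process is Markov. The Laplace transform of $\tau_a$ is then a quotient of entire functions and, under an absolute continuity assumption, the decay is purely exponential~\cite{Pistorius}; see~\cite{IP} for the transform in the Markov additive case.
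For an AIMD process the position of the infimum affects the future.
D'Auria and Palmowski point out a gap in the treatment of $\tau_a$ in~\cite{HKPS}, and they characterize the transform, for positive discount rates, as the fixed point of a contraction~\cite[Theorem~6.2 and Remark~6.6]{DP}.
A related integral equation for general Markov processes appears in~\cite{LLZ}, and for diffusions the transform is given by Lehoczky's formula~\cite{Lehoczky,SV}.
To our knowledge, the tail of $\tau_a$ was known neither for the scalar AIMD process nor for the Ornstein--Uhlenbeck process.

We determine this tail and find that it has a different form from the L\'evy one.
Let $\theta(b,u)$ be the decay rate of the process in the window $[b,u]$, that is, minus the largest real zero of the determinant of the scale matrix. Put
$$
\theta(y)=\theta(y,y+a),\qquad r(y)=\partial_b\theta(y,y+a).
$$
Throughout, the initial and transition probabilities of the phase are assumed positive.
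Suppose that $\theta(\cdot)$ attains its minimum $\theta_*$ at a single point $v_*$ below the starting level, is analytic there, and satisfies $\theta''(v_*)>0$. Then
\begin{equation}\label{eq:main}
\Pr(\tau_a>t)\sim C\,t^{-5/6}\exp\bigl(-\theta_*t+\kappa t^{1/3}\bigr),
\qquad
\kappa=3\left(\frac{\pi^2r(v_*)^2}{2\theta''(v_*)}\right)^{1/3}.
\end{equation}
Theorem~\ref{thm:tail} also covers degenerate and multiple minima. With no further condition on the parameters, it gives a stretched-exponential correction with exponent in $[1/3,1/2)$ for every sufficiently high starting level.
For such levels the transform is not meromorphic, so no formula of the L\'evy type exists.
In the scalar case we prove that the minimum is always unique and nondegenerate. There is then a transition at $v_*$: from a level $v<v_*$ the correction is the power $t^{r(v)/|\theta'(v)|}$, and from $v\ge v_*$ it is stretched-exponential with exponent $1/3$.
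We also prove~\eqref{eq:main} for a class of mean-reverting diffusions with a unique nondegenerate minimum. This includes the standard Ornstein--Uhlenbeck process started above $-a/2$.

The mechanism is as follows.
While the infimum equals $y$, the process must stay in $[y,y+a]$, at an exponential cost $\theta(y)$ per unit time.
The infimum only moves down, so the pair formed by the process and its infimum has a continuum of communicating classes.
A finite chain of classes with equal decay rates produces a polynomial correction; see~\cite{CV}.
Here a long path passes through about $t^{1/3}$ nearly optimal classes, all within distance of order $t^{-1/3}$ from $v_*$.
To prove this, we rewrite the restart equation of~\cite{DP} as an expectation over a Poisson process of minima with intensity $r(y)/(w+\theta(y))$, where $w$ is the discount rate.
The weight of a configuration is a product of matrices close to rank-one projections, and it converges when the intensity blows up.
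The transform therefore has an exponential singularity, of the kind studied by Wright~\cite{Wright} for power series, and we invert it by a saddle-point argument.

Section~\ref{sec:model} fixes the notation.
Section~\ref{sec:window} studies the decay rate of a window.
Section~\ref{sec:reflected} identifies the singularity of the reflected transform.
Section~\ref{sec:tail} derives the tail and the behaviour of the conditioned infimum.
Section~\ref{sec:scalar} completes the scalar case, and Section~\ref{sec:diffusions} treats diffusions.

\section{Model and notation}\label{sec:model}
We use the model of~\cite{DP}.
Let $E=\{1,\ldots,m\}$, and let $c_i>0$, $\lambda_i>0$ and $p_i\in(0,1)$ for $i\in E$. We label the phases so that $p_1=\bar p:=\max_ip_i$.
In phase $J=i$ the level $X$ grows at speed $1/c_i$.
At rate $\lambda_iq_{ij}$ the pair $(X,J)$ jumps from $(x,i)$ to $(p_ix,j)$, where $\mQ=(q_{ij})$ is a stochastic matrix.
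We write $\bE_{x,i}$ for the expectation from $(x,i)$.
Under $\Pr_v$ the level starts at $v>0$ and the law of $J(0)$ is a fixed row vector $\vq$.
In Sections~\ref{sec:window}--\ref{sec:scalar} we assume that
\begin{equation}\label{eq:positive}
\text{all entries of $\mQ$ and $\vq$ are positive.}
\end{equation}
This is no restriction when $m=1$.
Fix $a>0$ and define
$$
\uX_t=\inf_{s\le t}X(s),\qquad \tau_a=\inf\{t:X(t)-\uX_t\ge a\},
$$
$$
\tau_{\uparrow u}=\inf\{t:X(t)\ge u\},\qquad \rho_b=\inf\{t:X(t)<b\}.
$$
The time $\tau_a$ is almost surely finite, because arbitrarily long periods without jumps occur.

For $w\in\bC$ put $z_i=c_i(\lambda_i+w)$ and $\gamma_i=c_i\lambda_i/p_i$.
We write $\mDelta(\vz)$ for the diagonal matrix with diagonal $\vz$, $\mE_i$ for the projection on the $i$-th coordinate, and $\vi$ for the column of ones.
Inequalities between vectors and exponentials of vectors are componentwise.
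The norm $|\cdot|$ is the $\ell^1$ norm on columns and the induced column-sum norm on matrices.
For a phase word $\alpha=(i_1,\ldots,i_n)$ let $p_\alpha=p_{i_1}\cdots p_{i_n}$, with $p_\varnothing=1$.
The letter $C$ denotes positive constants that may change from line to line.

\section{Two-sided exit and the decay rate of a window}\label{sec:window}
Define
$$
(\cA\mF)(x)=\mF'(x)-\mDelta(\vz)\mF(x)+\sum_ic_i\lambda_i\mE_i\mQ\mF(p_ix).
$$
For $b\ge0$, the \emph{scale matrix} $\mW(x,b)=\mW(w;x,b)$ vanishes for $x<b$, equals $\mId$ at $x=b$, and solves $\cA\mW(\cdot,b)=0$ almost everywhere on $(b,\infty)$.
It is the matrix denoted by $\boldsymbol K$ in~\cite[Section~6]{DP}.
Picard iteration shows that it is entire in $w$ and jointly continuous on $\bC\times\{0\le b\le x\}$.
For $b>0$ the iteration gives the finite sum
\begin{equation}\label{eq:words}
\mW(x,b)=\sum_\alpha\ind{p_\alpha x\ge b}\,\mW_\alpha(p_\alpha x-b),
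\end{equation}
where
$$
\mW_\varnothing(d)=\mDelta(e^{d\vz}),\qquad
\mW_{i\alpha}(d)=-\frac{c_i\lambda_i}{p_ip_\alpha}\int_0^de^{z_i(d-y)/(p_ip_\alpha)}\mE_i\mQ\mW_\alpha(y)\,dy .
$$
Each $\mW_\alpha$ is entire in $(w,d)$, and for some $C_\alpha>0$,
\begin{equation}\label{eq:wordzero}
\mW_\alpha(d)=C_\alpha(-d)^n\,\mE_{i_1}\mQ\cdots\mE_{i_n}\mQ+O(|d|^{n+1}),\qquad d\to0.
\end{equation}

If $\mF$ vanishes below $b$ and is absolutely continuous on $[b,u]$, variation of constants gives
\begin{equation}\label{eq:duhamel}
\mF(u)=\mW(u,b)\mF(b)+\int_b^u\mW(u,y)(\cA\mF)(y)\,dy.
\end{equation}
Taking $\mF=\mId$ on $[b,u]$ and differentiating in $b$, we obtain the adjoint equation
\begin{equation}\label{eq:adjoint}
\partial_b\mW(u,b)=-\mW(u,b)\mDelta(\vz)+\sum_i\gamma_i\mW(u,b/p_i)\mE_i\mQ .
\end{equation}
At $b=p_iu$ this is a left derivative.
For $w>0$, conditioning on the first jump shows that the upward two-sided transform, as a function of the starting level, solves $\cA\mF=0$ with $\mF(u)=\mId$. By~\eqref{eq:duhamel},
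\begin{equation}\label{eq:twosided}
\bE_{b,i}[e^{-w\tau_{\uparrow u}};\tau_{\uparrow u}<\rho_b,\ J(\tau_{\uparrow u})=j]=(\mW(u,b)^{-1})_{ij}.
\end{equation}

Let $-\theta(b,u)$ be the largest real zero of $w\mapsto\det\mW(w;u,b)$, with $\theta(b,u)=\infty$ if there is none.
If $\bar pu\le b<u$, then $\mW(u,b)=\mDelta(e^{(u-b)\vz})$ and $\theta(b,u)=\infty$.

\begin{lemma}[Principal zero]\label{lem:zero}
Let $0\le b<\bar pu$. Then $\theta=\theta(b,u)\in(0,\infty)$.
The point $-\theta$ is a simple zero of $\det\mW(\cdot\,;u,b)$ and is the only zero with $\Re w\ge-\theta$.
The residue of $\mW(\cdot\,;u,b)^{-1}$ at $-\theta$ is $\vphi\vpsi$, where $\vphi\ge0$ is a column with $\phi_1>0$ and $\vpsi>0$ is a row with $\vpsi\vi=1$.
Moreover, at $w=-\theta$,
\begin{equation}\label{eq:eigenpositive}
\vpsi\mW(u,y)>0\quad(b<y\le u),\qquad \mQ\mW(x,b)\vphi>0\quad(b\le x<u).
\end{equation}
\end{lemma}

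\begin{proof}
Let $S=\{(x,i):b/p_i\le x\le u\}$ be the set of states from which a jump stays in the window.
Let $T_w$ be the Hilbert--Schmidt operator on $L^2(S)$ with kernel
$$
T_w((x,i),(y,j))=q_{ij}c_j\lambda_je^{-z_j(y-p_ix)}\ind{y\ge p_ix}.
$$
This is the discounted density of the next pre-jump state.
For $w>0$, summing~\eqref{eq:twosided} over the successive pre-jump states gives
\begin{equation}\label{eq:ATB}
\mW(u,b)^{-1}=\mDelta(e^{-(u-b)\vz})+A_w(I-T_w)^{-1}B_w,
\end{equation}
where
$$
(A_wf)_i=\int_{(y,i)\in S}c_i\lambda_ie^{-z_i(y-b)}f(y,i)\,dy,\qquad
(B_w\xi)(x,i)=\sum_jq_{ij}e^{-z_j(u-p_ix)}\xi_j .
$$
By the analytic Fredholm theorem, \eqref{eq:ATB} is an identity between meromorphic functions.

Let $w$ be real and $b>0$.
Cut $[b/\bar p,u]\times\{1\}$ into $n_0$ equal intervals of length at most $(1-\bar p)b/(2\bar p)$.
The kernel is positive from all of $S$ to the top interval, from each interval to the next lower one, and from the lowest interval to all of $S$. Hence
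\begin{equation}\label{eq:doeblin}
\text{the kernel of $T_w^{n_0+1}$ lies between two positive constants,}
\end{equation}
locally uniformly in $(w,b,u)$.
In particular $T_w$ is irreducible, and letting $b\downarrow0$ shows that it is also irreducible for $b=0$.
By Jentzsch's theorem~\cite[Chapter~V, \S\S5--6]{Schaefer}, its spectral radius $\Lambda(w)$ is an algebraically simple eigenvalue with positive left and right eigenfunctions.

Differentiating the kernel gives $\Lambda'(w)<0$.
We have $\Lambda(0)<1$ because $\sup T_01<1$.
Restricting the kernel to a short interval below $(u,1)$ shows that $\Lambda(w)\to\infty$ as $w\to-\infty$.
Thus $\Lambda(w_0)=1$ for a unique $w_0<0$.
At $w_0$ the right-hand side of~\eqref{eq:ATB} has a simple pole, with a rank-one residue of the stated form. So $w_0$ is a simple zero of $\det\mW$.

Suppose that $T_wf=f\ne0$ with $\Re w\ge w_0$.
Integrating $|f|\le T_{\Re w}|f|$ against the positive left eigenfunction shows that $w=w_0+\ii\xi$, that equality holds, and that $|f|>0$.
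Equality in the triangle inequality forces $e(x)=f(x,1)/|f(x,1)|$ to satisfy
$$
e(y)e^{-\ii c_1\xi y}=e(x)e^{-\ii c_1\xi\bar px}
$$
for almost all $x,y$ near $u$.
Both sides are then constant, which is possible only if $\xi=0$.
Therefore $w_0=-\theta$ is the only zero with $\Re w\ge w_0$.

Finally let $w=-\theta$, $\ell(y)=\vpsi\mW(u,y)$ and $h(x)=\mW(x,b)\vphi$. Then $\ell(b)=0$ and $h(u)=0$.
Integrating~\eqref{eq:adjoint} from $b$, and the equation $\cA h=0$ from $u$, gives
\begin{align*}
\ell_j(y)&=\sum_i\int_{(x,i)\in S}c_i\lambda_i\ell_i(x)\,q_{ij}e^{-z_j(y-p_ix)}\ind{y\ge p_ix}\,dx,\\
h_j(x)&=\int_x^uc_j\lambda_je^{-z_j(y-x)}(\mQ h)_j(p_jy)\,dy .
\end{align*}
So $c_i\lambda_i\ell_i(x)$ and $(\mQ h)_i(p_ix)$ are multiples of the positive left and right eigenfunctions of $T_{-\theta}$.
The multiples are positive because $\ell(u)=\vpsi$ and $h(b)=\vphi$.
The two displays now give~\eqref{eq:eigenpositive}.
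\end{proof}

From now on the window has length $a$. Put
$$
\mD(w,y)=\mW(w;y+a,y),\qquad \theta(y)=\theta(y,y+a),\qquad v_\alpha=\frac{ap_\alpha}{1-p_\alpha}\quad(\alpha\ne\varnothing),\qquad \bar v=v_1 .
$$
The word $\alpha$ enters the expansion of $\mD(w,y)$ exactly when $y\le v_\alpha$.
We call the numbers $v_\alpha$ \emph{breakpoints}; they accumulate only at $0$.
For $0\le y<\bar v$ let $\vphi(y)$ and $\vpsi(y)$ be the vectors of Lemma~\ref{lem:zero}. Define
\begin{equation}\label{eq:N}
\mN(w;x,y)=\sum_i\gamma_i\ind{y\ge p_ix}\mW(w;x+a,y/p_i)\mE_i\mQ,\qquad 0\le y\le x,
\end{equation}
and, for $0<y<\bar v$,
$$
\vn(y)=\vpsi(y)\mN(-\theta(y);y,y),\qquad r(y)=\vn(y)\vphi(y).
$$
By~\eqref{eq:eigenpositive} and~\eqref{eq:positive}, $\vn(y)>0$ and $r(y)>0$.
The form of the residue implies $\vpsi(\partial_w\mW)\vphi=1$.
So implicit differentiation and~\eqref{eq:adjoint} give
$$
r(y)=\partial_b\theta(b,y+a)\big|_{b=y},
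$$
where the derivative is taken from the left if $y=v_i$ for some $i\in E$.

\begin{lemma}[Optimal windows]\label{lem:shape}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The map $\theta:[0,\infty)\to(0,\infty]$ is continuous, and it is finite exactly on $[0,\bar v)$.
\item On $(0,\bar v)$, the functions $\theta,\vphi,\vpsi,\vn,r$ are analytic between breakpoints and extend analytically across a breakpoint from either side. All of them are left-continuous. Outside $\{v_i:i\in E\}$ they are continuous and $\theta$ is $C^1$.
\item Let $v>0$ and let $\cM$ be the set of minimizers of $\theta$ on $[0,v]$. Then $\cM$ contains neither $0$ nor any point $v_i<v$ with $i\in E$. It is finite unless it contains an interval ending at $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
A limit of zeros of $\det\mD$ is a zero, and a simple real zero persists under perturbation. This proves~(i).

On each side of a point of $(0,\bar v)$, the sums~\eqref{eq:words} for $\mD(w,y)$ and $\mN(w;y,y)$ run over a fixed finite set of words, so they agree with entire functions of $(w,y)$.
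The implicit function theorem gives the analyticity in~(ii). For $y\in[0,\bar v)\setminus\{v_i:i\in E\}$ it also gives
\begin{equation}\label{eq:thetaprime}
\theta'(y)=\sum_i\gamma_i\,\vpsi\mW(y+a,y/p_i)\mE_i\mQ\vphi-\sum_ic_i\lambda_i\,\vpsi\mE_i\mQ\mW(p_i(y+a),y)\vphi ,
\end{equation}
with $w=-\theta(y)$.
The continuity statements follow, since $\mW(x,b)$ is discontinuous only at $x=b$.

At $y=0$ the first sum in~\eqref{eq:thetaprime} vanishes, and the second is positive by~\eqref{eq:eigenpositive}. So $\theta'(0)<0$.
At $v_i<\bar v$,
$$
\theta'(v_i-)-\theta'(v_i+)=\sum_{j:\,p_j=p_i}(\gamma_j-c_j\lambda_j)\,\vpsi\mE_j\mQ\vphi>0,
$$
so $v_i$ is not a local minimum.

If $\cM$ is infinite, it contains an interval by~(ii). Let $y_1$ be the right endpoint of a maximal such interval, and suppose that $y_1<v$.
Let $\widetilde\mD$ be the entire function that equals $\mD$ just to the left of $y_1$. Then $\det\widetilde\mD(-\theta(y_1),y)=0$ for all $y$.
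Just to the right of $y_1$ we have $\mD=\widetilde\mD-\mR$, where
$$
\mR=\sum_{\alpha:\,v_\alpha=y_1}\mW_\alpha\bigl(-(1-p_\alpha)(y-y_1)\bigr).
$$
This sum is nonempty by maximality.
By~\eqref{eq:wordzero} and~\eqref{eq:positive}, $\vpsi\mR\vphi\ge|\mR|/C>0$.
First-order perturbation of the simple zero gives $\theta(y)-\theta(y_1)=-\vpsi\mR\vphi+o(|\mR|)<0$ as $y\downarrow y_1$, a contradiction.
\end{proof}

\section{Reflection at the running infimum}\label{sec:reflected}
We first make the restart operator of~\cite[Section~6]{DP} explicit and extend it to negative discount rates.

\begin{lemma}[Restart kernel]\label{lem:restart}
Let $x>0$, $\Re w>-\theta(x)$ and $\mK(w;x,y)=\mD(w,x)^{-1}\mN(w;x,y)$. Then
\begin{align*}
\bE_{x,i}[e^{-w\tau_a};\tau_a<\rho_x]&=(\mD(w,x)^{-1}\vi)_i,\\
\bE_{x,i}[e^{-w\rho_x};\rho_x<\tau_a,\ X(\rho_x)\in dy,\ J(\rho_x)=j]&=\mK_{ij}(w;x,y)\,dy,\qquad 0<y<x.
\end{align*}
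\end{lemma}

\begin{proof}
Let $w>0$. The first identity is~\eqref{eq:twosided}.
For a Borel set $B\subset(0,x)$ and $u\in[x,x+a]$ put
$$
\mF_{ij}(u)=\bE_{u,i}[e^{-w\rho_x};\rho_x<\tau_{\uparrow x+a},\ X(\rho_x)\in B,\ J(\rho_x)=j],
$$
and let $\mF=0$ below $x$.
Conditioning on the first jump gives $(\cA\mF)(u)=-\sum_ic_i\lambda_i\ind{p_iu\in B}\mE_i\mQ$.
Since $\mF(x+a)=0$, formula~\eqref{eq:duhamel} and the substitution $y=p_iu$ give $\mF(x)=\int_B\mK(w;x,y)\,dy$.

The right-hand sides are analytic in $\Re w>-\theta(x)$.
The abscissa of convergence of the Laplace transform of a positive measure is a singular point~\cite[Chapter~II, Theorem~5b]{Widder}, so both identities extend to this half-plane.
\end{proof}

Fix the starting level $v>0$. Let $\theta_*=\min_{[0,v]}\theta$ and $\delta=\theta-\theta_*$, and let $\cM$ be the set of minimizers. We assume that
\begin{equation}\label{eq:notflat}
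\text{$\cM$ contains no interval ending at $v$.}
\end{equation}
This is automatic if $\theta(v)>\theta_*$, and in particular if $v\ge\bar v$. By Theorem~\ref{thm:scalar} below, it also holds for all $v$ when $m=1$.
By Lemma~\ref{lem:shape}, $\cM$ is finite.

Let $V_\eta$ be the set of points of $[0,v]$ at distance at most $\eta$ from $\cM$.
Fix $V=V_{\eta_0}$, with $\eta_0$ so small that $V\subset(0,\bar v)$, that $V$ contains no $v_i<v$, and that each component of $V$ contains one minimizer.
Then $\theta$, $\vn$ and $r$ are Lipschitz on each component.
For $\Re\zeta>0$ define
$$
\beta_\zeta(y)=\frac{r(y)}{\zeta+\delta(y)}\quad(y\in V),\qquad \beta_\zeta(y)=1\quad(y\in[0,v]\setminus V),
$$
and
$$
\Phi(\zeta)=\int_V\beta_\zeta(y)\,dy,\qquad \Psi(\zeta)=\int_V|\beta_\zeta(y)|\,dy,\qquad L(\zeta)=\bE_v\,e^{(\theta_*-\zeta)\tau_a}.
$$
Put $\chi=\ind{v\in\cM}$.

\begin{proposition}[Singularity of the transform]\label{prop:singularity}
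The transform $L$ converges for $\Re\zeta>0$, and on bounded subsets of this half-plane
\begin{equation}\label{eq:Lbound}
|\zeta^\chi L(\zeta)|\le Ce^{\Psi(\zeta)}.
\end{equation}
Moreover, there is $C_0>0$ such that
\begin{equation}\label{eq:Llimit}
\zeta^\chi L(\zeta)=C_0e^{\Phi(\zeta)}+o\bigl(e^{\Psi(\zeta)}\bigr),\qquad \zeta\to0,\quad \Re\zeta>0.
\end{equation}
\end{proposition}

\begin{proof}
Throughout, $\zeta$ stays in a bounded subset of the half-plane and $w=\zeta-\theta_*$.

\emph{Step 1: normalization.}
Redefine $\vn$ to be $\vi^\top$ outside $V$, and put
$$
\mM_\zeta(x,y)=\frac{\mDelta(\vn(x))\mK(w;x,y)\mDelta(\vn(y))^{-1}}{\beta_\zeta(x)},\qquad
\vf_\zeta(x)=\frac{\mDelta(\vn(x))\mD(w,x)^{-1}\vi}{\beta_\zeta(x)}.
$$
Let $\vpi(x)=\mDelta(\vn(x))\vphi(x)/r(x)$ on $V$ and $\vpi(x)=\vi/m$ outside $V$. This column is a probability vector.
We claim that, for $0<y<x\le v$,
\begin{equation}\label{eq:key}
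|\beta_\zeta(x)|^{-1}+|\vf_\zeta(x)|\le C_1,\qquad
|\mM_\zeta(x,y)-\vpi(x)\vi^\top|\le C_1\bigl(x-y+|\beta_\zeta(x)|^{-1}\bigr).
\end{equation}

For $x\notin V$ this only says that $\mD^{-1}$ and $\mN$ are bounded, which follows from Lemma~\ref{lem:zero} and compactness.
Let $x\in V$. The function $\det\mD(w,x)/(w+\theta(x))$ is jointly continuous, entire in $w$, and has no zeros in $\Re w\ge-\theta(x)$. Hence, uniformly,
$$
(w+\theta(x))\mD(w,x)^{-1}=\vphi(x)\vpsi(x)+O(|w+\theta(x)|).
$$
The function $y\mapsto\mN(w;x,y)$ is bounded, and it is Lipschitz away from the points $p_ix$ and $p_i(x+a)$.
By the choice of $V$, those of these points that lie below $x$ stay at a positive distance from $x$. Therefore
$$
\mN(w;x,y)=\mN(-\theta(x);x,x)+O(x-y+|w+\theta(x)|).
$$
Multiplying the two estimates gives
$$
\mM_\zeta(x,y)=\vpi(x)\vn(x)\mDelta(\vn(y))^{-1}+O\bigl(x-y+|\beta_\zeta(x)|^{-1}\bigr).
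$$
If $y$ lies in the same component of $V$ as $x$, then $\vn(x)\mDelta(\vn(y))^{-1}=\vi^\top+O(x-y)$.
Otherwise $x-y+\delta(x)$ is bounded away from zero. This proves~\eqref{eq:key}.

The matrices $\vpi(x)\vi^\top$ have norm one and satisfy $\vpi(x)\vi^\top\vpi(y)\vi^\top=\vpi(x)\vi^\top$.
Expanding a product around them, we get, for $x_0>\cdots>x_k$,
\begin{equation}\label{eq:product}
\bigl|\mM_\zeta(x_0,x_1)\cdots\mM_\zeta(x_{k-1},x_k)-\vpi(x_0)\vi^\top\bigr|
\le\exp\Bigl(C_1(x_0-x_k)+C_1\sum_{j<k}|\beta_\zeta(x_j)|^{-1}\Bigr)-1 .
\end{equation}

\emph{Step 2: Poisson representation.}
For $\omega=\{y_1>\cdots>y_n\}\subset(0,v)$ and $y_0=v$, put
$$
\mF_\zeta(\omega)=\mM_\zeta(y_0,y_1)\cdots\mM_\zeta(y_{n-1},y_n)\vf_\zeta(y_n),\qquad
\Sigma(\omega)=\sum_{y\in\omega}|\beta_\zeta(y)|^{-1}.
$$
Decompose the path at its successive minima before $\tau_a$ and apply Lemma~\ref{lem:restart}. This gives
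\begin{equation}\label{eq:series}
\begin{aligned}
L(\zeta)&=\beta_\zeta(v)\,\vq\,\mDelta(\vn(v))^{-1}\mG(\zeta),\\
\mG(\zeta)&=\sum_{n\ge0}\int_{v>y_1>\cdots>y_n>0}\mF_\zeta(\{y_1,\ldots,y_n\})\prod_{k=1}^n\beta_\zeta(y_k)\,dy_k .
\end{aligned}
\end{equation}
For real $\zeta$ the identity holds by monotone convergence. For complex $\zeta$ it follows by dominated convergence once the real series is known to be finite.

Now let $\omega$ be a Poisson process on $(0,v)$ with intensity $|\beta_\zeta|$, and write $\mathsf E$ for its expectation. Then
\begin{equation}\label{eq:poisson}
\mG(\zeta)=e^{\Psi(\zeta)+v-|V|}\;\mathsf E\Bigl[\mF_\zeta(\omega)\prod_{y\in\omega}\frac{\beta_\zeta(y)}{|\beta_\zeta(y)|}\Bigr],
\end{equation}
where $|V|$ is the length of $V$.
By~\eqref{eq:product}, $|\mF_\zeta(\omega)|\le Ce^{C_1\Sigma(\omega)}$.
Since $|\beta_\zeta|^{-1}$ is bounded, for every fixed $K>0$ the moment
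\begin{equation}\label{eq:moments}
\mathsf Ee^{K\Sigma(\omega)}=\exp\int_0^v\bigl(e^{K/|\beta_\zeta(y)|}-1\bigr)|\beta_\zeta(y)|\,dy
\end{equation}
is bounded uniformly in $\zeta$.
This proves absolute convergence and~\eqref{eq:Lbound}.

\emph{Step 3: convergence.}
For $\eta<\eta_0$, define $\mG_\eta(\zeta)$ by~\eqref{eq:poisson} with $\mF_\zeta(\omega\setminus V_\eta)$ in place of $\mF_\zeta(\omega)$.
By independence, $\mG_\eta(\zeta)$ is $\exp(\int_{V_\eta}\beta_\zeta)$ times the series in~\eqref{eq:series} restricted to points outside $V_\eta$.
There $\beta_\zeta$ is bounded, so dominated convergence shows that $e^{-\Phi(\zeta)}\mG_\eta(\zeta)$ has a limit $\vg_\eta$ as $\zeta\to0$.

Fix $\varepsilon\in(0,\eta_0)$.
Consider the event that $\Sigma(\omega\cap V_\eta)\le\varepsilon$ and that each minimizer has a point of $\omega\setminus V_\eta$ within distance $\varepsilon$ on each side. If the minimizer is $v$, then $y_0=v$ serves as the point on the right.
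We have $\mathsf E\Sigma(\omega\cap V_\eta)=|V_\eta|$. Also, $r/\delta$ is not integrable on either side of a minimizer, because $\delta$ is Lipschitz.
So the probability of this event tends to one as $\zeta\to0$ and then $\eta\to0$.

On this event, let $x>y$ be the two retained points adjacent to a component of $V_\eta$.
Then $x-y\le2\varepsilon$ and $|\beta_\zeta(x)|^{-1}\le C(|\zeta|+\varepsilon)$.
By~\eqref{eq:product}, the product from $x$ to $y$ through the deleted points and the single factor $\mM_\zeta(x,y)$ are both within $C(|\zeta|+\varepsilon)$ of $\vpi(x)\vi^\top$.
As $\cM$ is finite,
$$
|\mF_\zeta(\omega)-\mF_\zeta(\omega\setminus V_\eta)|\le C(|\zeta|+\varepsilon)e^{C_1\Sigma(\omega)} .
$$
On the complementary event we use the Cauchy--Schwarz inequality and~\eqref{eq:moments}. Since $\varepsilon$ is arbitrary,
$$
\lim_{\eta\to0}\limsup_{\zeta\to0}e^{-\Psi(\zeta)}|\mG(\zeta)-\mG_\eta(\zeta)|=0 .
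$$
For real $\zeta$ we have $\Psi=\Phi$, so $\vg_\eta$ converges to a vector $\vg\ge0$ as $\eta\to0$.
Because $|e^\Phi|\le e^\Psi$, it follows that $\mG=e^\Phi\vg+o(e^\Psi)$.
The factor $\zeta^\chi\beta_\zeta(v)$ has a positive limit, so~\eqref{eq:Llimit} holds with some $C_0\ge0$.

\emph{Step 4: positivity.}
Since $\vq>0$, it suffices to show that $\vi^\top\vg>0$.
Let $\zeta=s>0$ be small, so that all factors are nonnegative.
Call a pair $(x,y)$ \emph{admissible} if $\bar px<y<\min\{x,\bar p(x+a)\}$ and, in case $x\in V$, also $x-y\le1/(4C_1)$.
For almost every admissible pair,
$$
\vi^\top\mM_s(x,y)\ge\exp\bigl(-C(x-y+\beta_s(x)^{-1})\bigr)\vi^\top .
$$
If $x\in V$ and $\beta_s(x)\ge4C_1$, this follows from~\eqref{eq:key}.
Otherwise $\beta_s(x)$ is bounded, and the paths with a single jump give $\mK_{1j}(w;x,y)\ge\gamma_1q_{1j}e^{-z_1(y/\bar p-x)}$, which suffices.
Similarly, the paths without jumps give $\vi^\top\vf_s(y)\ge1/C$ for $y\notin V$.

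The iterates of $x\mapsto\bar p(x+a)$ converge to $\bar v$, and on a compact subset of $(0,\bar v)$ all sufficiently short steps are admissible.
So we can choose finitely many open intervals in $(0,v)$, the lowest one below $V$, with the following property. If $\omega$ meets each of them and has no other points outside $V$, then all consecutive pairs of $\{v\}\cup\omega$ are admissible.
The probability of this event is bounded below uniformly in $s$, because the intensity is bounded below and equals one outside $V$.
On this event $\vi^\top\mF_s(\omega)\ge C^{-1}e^{-C\Sigma(\omega)}$.
Since $\mathsf E\Sigma(\omega)=v$, Markov's inequality shows that $\mathsf E\,\vi^\top\mF_s(\omega)$ is bounded away from zero. Hence $\vi^\top\vg>0$.
\end{proof}

\begin{remark}[Level-dependent discounting]\label{rem:variable}
Let $v\notin\cM$, and let $N_a$ be the number of jumps of $\uX$ before $\tau_a$.
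Estimate~\eqref{eq:key} applies to each factor of~\eqref{eq:series} separately, so $\zeta$ may depend on the current minimum.
Step~2, with the intensity multiplied by $e^h$, then gives
\begin{equation}\label{eq:variable}
\bE_v\exp\Bigl(\int_0^{\tau_a}\bigl(\theta_*-\zeta(\uX_t)\bigr)dt+hN_a\Bigr)\le C\exp\Bigl(e^h\int_V\frac{r(y)\,dy}{\zeta(y)+\delta(y)}\Bigr),
\end{equation}
uniformly over $|h|\le1$ and step functions $\zeta:[0,v]\to(0,1]$.
\end{remark}

\section{The tail of the drawup time}\label{sec:tail}
By Lemma~\ref{lem:shape}, $\delta$ vanishes to a finite integer order on each side of each minimizer. At $v$ only the left side is counted.
Let $k$ be the largest of these orders.
Since $\theta'=0$ at every minimizer below $v$, we have $k=1$ exactly when $\cM=\{v\}$ and $\theta'(v-)<0$.
In particular $k\ge2$ whenever $v\ge\bar v$.

\begin{theorem}[Tail of the drawup time]\label{thm:tail}
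Assume~\eqref{eq:positive} and~\eqref{eq:notflat}. As $t\to\infty$, the following hold with positive constants $C$ and $\kappa$.
\begin{enumerate}[label=(\roman*)]
\item If $k=1$, then
$$
\Pr_v(\tau_a>t)\sim C\,t^{\nu}e^{-\theta_*t},\qquad \nu=\frac{r(v)}{|\theta'(v-)|}.
$$
\item If $k\ge2$, let $s_t>0$ solve $-\Phi'(s_t)=t$. Then
\begin{equation}\label{eq:saddle}
\Pr_v(\tau_a>t)\sim\frac{C}{s_t^{\chi}\sqrt{\Phi''(s_t)}}\exp\bigl(-\theta_*t+s_tt+\Phi(s_t)\bigr),
\end{equation}
and
$$
\log\Pr_v(\tau_a>t)=-\theta_*t+(\kappa+o(1))\,t^{(k-1)/(2k-1)} .
$$
\item If $k=2$ and $\cM=\{v_*\}$, then, for some $\nu'\in\bR$,
$$
\Pr_v(\tau_a>t)\sim C\,t^{\nu'}\exp\bigl(-\theta_*t+\kappa t^{1/3}\bigr),\qquad
\kappa=3\Bigl(\frac{\pi r(v_*)}{2\sqrt2}\sum_\pm\theta''(v_*\pm)^{-1/2}\Bigr)^{2/3}.
$$
Only the left term occurs in the sum if $v_*=v$.
If $v_*<v$ and $\theta$ is analytic at $v_*$, then $\nu'=-5/6$ and~\eqref{eq:main} holds. Analyticity at $v_*$ holds exactly when $v_*$ is not a breakpoint.
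\end{enumerate}
\end{theorem}

\begin{proof}
We use band-limited test functions, as in the classical proof of the local limit theorem~\cite[Chapter~10]{Breiman}. Let
$$
h_0(x)=\frac{\sin^2x}{x^2}+\frac{\sin^2(x+1)}{(x+1)^2},\qquad h(x)=e^{\ii ux}h_0(x),\quad u\in\bR .
$$
Then $h_0(x)\ge C^{-1}(1+x^2)^{-1}$, and $\widehat h(\xi)=\int e^{\ii\xi x}h(x)\,dx$ is continuous with compact support.
For $s>0$, Fourier inversion gives
\begin{equation}\label{eq:parseval}
I_t(h):=\bE_v\bigl[e^{(\theta_*-s)\tau_a}h(\tau_a-t)\bigr]=\frac1{2\pi}\int\widehat h(\xi)e^{\ii\xi t}L(s+\ii\xi)\,d\xi .
\end{equation}
Suppose that we find $s=s_t\to0$ and $m_t>0$ such that $I_t(h)/m_t\to\widehat h(0)$ for every $u$.
By L\'evy's continuity theorem, the measures
$$
m_t^{-1}h_0(x)e^{(\theta_*-s)(t+x)}\,\Pr_v(\tau_a-t\in dx)
$$
then converge weakly to $h_0(x)\,dx$.
The functions $\ind{x>0}e^{-(\theta_*-s)x}/h_0(x)$ converge uniformly to a bounded function that is continuous off the origin. Integrating them gives
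\begin{equation}\label{eq:unsmooth}
\Pr_v(\tau_a>t)\sim\theta_*^{-1}m_t\,e^{-(\theta_*-s)t}.
\end{equation}

(i) The substitution $x=\delta(y)$ near $v$ gives
$$
\Phi(\zeta)=-\nu\log\zeta+\mathrm{const}+o(1),\qquad \Psi(\zeta)=-\nu\log|\zeta|+O(1).
$$
By Proposition~\ref{prop:singularity}, $\zeta^{1+\nu}L(\zeta)$ is bounded on bounded sets and tends to some $C'>0$ as $\zeta\to0$.
Take $s=1/t$ and $\xi=y/t$ in~\eqref{eq:parseval}. By dominated convergence,
$$
t^{-\nu}I_t(h)\to\frac{C'\,\widehat h(0)}{2\pi}\int\frac{e^{\ii y}\,dy}{(1+\ii y)^{1+\nu}}=\frac{C'\,\widehat h(0)}{e\,\Gamma(1+\nu)} .
$$
Now~\eqref{eq:unsmooth} proves~(i).

(ii) Rescaling the integral on each side of each minimizer gives $\Phi(s)\sim As^{-(k-1)/k}$ as $s\downarrow0$, for some $A>0$. The same computation shows that this relation may be differentiated twice.
Hence $s=s_t$ is asymptotic to a constant times $t^{-k/(2k-1)}$.
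Put $\sigma^2=\Phi''(s)$. Then $s\sigma$ grows like a positive power of $t$.

Since $|\Phi'''(s+\ii\xi)|\le3\sigma^2/s$, Taylor's formula gives, for fixed $y$,
$$
\Phi(s+\ii y/\sigma)-\Phi(s)+\ii ty/\sigma\to-y^2/2 .
$$
The inequality $1-(1+x)^{-1/2}\ge x/4$ on $[0,1]$ gives
$$
\Psi(s+\ii\xi)\le\Phi(s)-\tfrac18\sigma^2\min\{\xi^2,s^2\}.
$$
By~\eqref{eq:Lbound}, the range $|\xi|>s$ contributes $O(s^{-\chi}e^{\Phi(s)-s^2\sigma^2/8})$ to~\eqref{eq:parseval}. This is $o(s^{-\chi}e^{\Phi(s)}/\sigma)$.
On $|\xi|\le s$ we substitute $\xi=y/\sigma$ and use~\eqref{eq:Llimit}, with $Ce^{-y^2/8}$ as a dominating function.
We obtain $I_t(h)/m_t\to\widehat h(0)$ for
$$
m_t=\frac{C_0\,e^{\Phi(s)}}{\sqrt{2\pi}\,s^\chi\sigma}.
$$
Thus~\eqref{eq:unsmooth} proves~\eqref{eq:saddle}. The logarithmic form follows from the asymptotics of $s_t$ and $\Phi$.

(iii) The substitution $\delta(y)=x^2$ on one side of $v_*$ produces an integral
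$$
\int_0^{x_0}\frac{g_\pm(x)}{s+x^2}\,dx=\frac{\pi g_\pm(0)}{2\sqrt s}-\frac{g_\pm'(0)}2\log s+\mathrm{const}+o(1),
$$
where $g_\pm$ is analytic and $g_\pm(0)=r(v_*)\sqrt{2/\theta''(v_*\pm)}$. Hence
$$
\Phi(s)=As^{-1/2}-B\log s+\mathrm{const}+o(1),\qquad A=\frac\pi2\sum_\pm g_\pm(0).
$$
If $v_*<v$ and $\theta$ and $r$ are smooth at $v_*$, then $g_-(x)=g_+(-x)$, so $B=0$.
The point $s_t$ minimizes $st+\Phi(s)$. It is asymptotic to $\bar s=(A/2t)^{2/3}$, which minimizes $st+As^{-1/2}$.
Comparing the two minima gives
$$
s_tt+\Phi(s_t)=3(A/2)^{2/3}t^{1/3}-B\log\bar s+\mathrm{const}+o(1).
$$
As $\Phi''(s_t)\sim\frac34A\bar s^{-5/2}$, formula~\eqref{eq:saddle} gives the claim with $\nu'=-\frac56+\frac23(B+\chi)$.

Finally, $\theta$ and $r$ are analytic away from breakpoints.
At a breakpoint, the perturbation argument at the end of the proof of Lemma~\ref{lem:shape} shows that $\theta$ lies strictly below the continuation of its left branch immediately to the right. So $\theta$ is not analytic there.
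\end{proof}

\begin{corollary}[No quotient formula]\label{cor:quotient}
Under~\eqref{eq:positive}, for every $v\ge a\bar p/(1-\bar p)$ the function $w\mapsto\bE_ve^{-w\tau_a}$ has no meromorphic continuation to a neighbourhood of $-\theta_*$.
In particular it is not a quotient of entire functions of $w$.
\end{corollary}

\begin{proof}
Here $k\ge2$, so by~\eqref{eq:Llimit}, $L(s)$ grows faster than every power of $1/s$ as $s\downarrow0$.
\end{proof}

We next describe the paths that produce~\eqref{eq:main}. For $0<x<1$ define $\Upsilon(x)\in\bR$ by
$$
\frac2\pi\int_{\Upsilon(x)}^\infty\frac{du}{(1+u^2)^2}=x .
$$

\begin{theorem}[The conditioned infimum]\label{thm:path}
Assume~\eqref{eq:positive}. Suppose that $\cM=\{v_*\}$, where $v_*<v$ is not a breakpoint and $\theta''(v_*)>0$.
Then, in probability under $\Pr_v(\,\cdot\mid\tau_a>t)$ as $t\to\infty$,
$$
t^{1/3}(\uX_{xt}-v_*)\to\left(\frac{2\pi r(v_*)}{\theta''(v_*)^2}\right)^{1/3}\Upsilon(x)\quad(0<x<1),
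\qquad \frac{N_a}{t^{1/3}}\to\frac{2\kappa}3 .
$$
\end{theorem}

\begin{proof}
Let $s=s_t$ and $y_t=v_*+\Upsilon(x)\sqrt{2s/\theta''(v_*)}$.
Since $s\sim(A/2t)^{2/3}$ with $A=\pi r(v_*)\sqrt{2/\theta''(v_*)}$, the numbers $t^{1/3}(y_t-v_*)$ converge to the stated limit.
We have $\int_Vr/(s+\delta)^2=t$, and rescaling shows that the part of this integral above $y_t$ is asymptotic to $xt$.

Let $T_+$ be the time before $\tau_a$ during which $\uX>y_t$, and let $T_-=\tau_a-T_+$.
Apply~\eqref{eq:variable} with $h=0$, taking $\zeta=(1-\eta)s$ above $y_t$ and $\zeta=s$ elsewhere. Since
$$
\frac1{(1-\eta)s+\delta}-\frac1{s+\delta}\le\frac{\eta s}{(1-\eta)(s+\delta)^2},
$$
Markov's inequality gives, for $\varepsilon>0$,
$$
\Pr_v\bigl(\tau_a>t,\ T_+>(x+\varepsilon)t\bigr)
\le Ce^{-\theta_*t+st+\Phi(s)}\exp\Bigl(-\eta st\Bigl(x+\varepsilon-\frac{x+o(1)}{1-\eta}\Bigr)\Bigr).
$$
For small $\eta$ this is $o(\Pr_v(\tau_a>t))$ by~\eqref{eq:saddle}, because $st$ is of order $t^{1/3}$.
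The same argument applies to the event $T_->(1-x+\varepsilon)t$.
As $T_++T_->t$, it follows that $T_+/t\to x$ in conditional probability.
The first limit follows because $\uX$ is monotone and $\Upsilon$ is continuous.

Finally, \eqref{eq:variable} with $\zeta=s$ and $h=\pm\eta$ gives
$$
\Pr_v\bigl(\tau_a>t,\ \pm(N_a-\Phi(s))>\varepsilon\Phi(s)\bigr)\le Ce^{-\theta_*t+st+\Phi(s)}\exp\bigl((e^{\pm\eta}-1\mp\eta-\eta\varepsilon)\Phi(s)\bigr).
$$
For small $\eta$ this is again negligible, and $\Phi(s)\sim\frac23\kappa t^{1/3}$.
\end{proof}

\section{The scalar case}\label{sec:scalar}
For $m>1$ we do not determine the order $k$ or the number of minimizers.
For $m=1$ both follow from a strong concavity property. We drop the phase index.

\begin{theorem}[Scalar transition]\label{thm:scalar}
Let $m=1$, and let $c,\lambda,a>0$ and $p\in(0,1)$ be arbitrary.
Then $\theta$ has a unique minimizer $v_*$ on $[0,\infty)$. It is the only critical point of $\theta$ in $(0,\bar v)$, and $\theta''(v_*\pm)>0$. Consequently,
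$$
\Pr_v(\tau_a>t)\sim
\begin{cases}
C\,t^{r(v)/|\theta'(v)|}\,e^{-\theta(v)t},&0<v<v_*,\\[2pt]
C\,t^{\nu'}\exp\bigl(-\theta(v_*)t+\kappa t^{1/3}\bigr),&v\ge v_*,
\end{cases}
$$
with $\kappa$ and $\nu'$ as in Theorem~\ref{thm:tail}(iii).
\end{theorem}

\begin{proof}
Fix a real $w$. For $0<y<\bar v$ put
$$
P_n(y)=\{x\in[y/p,y+a]^n:x_{l+1}\ge px_l\text{ for }l<n\},\qquad
Z_n(y)=\int_{P_n(y)}\prod_{l=1}^nc\lambda e^{-(1-p)zx_l}\,dx .
$$
Conjugation by $e^{pzx}$ turns $T_w$ into the kernel $\widetilde T(x,x')=c\lambda e^{-(1-p)zx'}\ind{x'\ge px}$.
By~\eqref{eq:doeblin}, $g(w,y)=\lim n^{-1}\log Z_n(y)$ exists and is the logarithm of its spectral radius.
It vanishes at $w=-\theta(y)$. Since $y/p\le x_l\le y+a$,
\begin{equation}\label{eq:gtheta}
g(w,y)=-c(1-p)\,\bar x\,(w+\theta(y))\qquad\text{for some }\bar x\in[y/p,y+a].
\end{equation}

We claim that for each compact subinterval of $(0,\bar v)$ there is $\varepsilon>0$ such that, for $y_0<y_1$ in that interval,
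\begin{equation}\label{eq:concave}
g\Bigl(w,\frac{y_0+y_1}2\Bigr)\ge\frac{g(w,y_0)+g(w,y_1)}2+\varepsilon(y_1-y_0)^2 .
\end{equation}
With $\varepsilon=0$ this is Pr\'ekopa's theorem~\cite{Prekopa}. We obtain the gain from Knothe's triangular map~\cite{Knothe}.

Let $U_1,\ldots,U_n$ be independent and uniform on $(0,1)$.
For $j=0,1$, generate a point $\xi^j$ with the normalized density on $P_n(y_j)$ by taking $\xi^j_l$ to be the $U_l$-quantile of its conditional law given the earlier coordinates.
Then $d^j_l=\partial\xi^j_l/\partial U_l$ is the reciprocal of the conditional density, so
$$
\prod_lc\lambda e^{-(1-p)z\xi^j_l}\,d^j_l=Z_n(y_j).
$$
The average $(\xi^0+\xi^1)/2$ is an increasing triangular map into $P_n((y_0+y_1)/2)$.
Changing variables one coordinate at a time and applying Jensen's inequality, we get
\begin{equation}\label{eq:knothe}
\log\frac{Z_n((y_0+y_1)/2)}{\sqrt{Z_n(y_0)Z_n(y_1)}}
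\ge\sum_l\bE\log\frac{d^0_l+d^1_l}{2\sqrt{d^0_ld^1_l}}
\ge\sum_l\bE\frac{((d^0_l-d^1_l)^+)^2}{8(d^0_l)^2}.
\end{equation}

The coordinates of $\xi^0$ form a Markov chain whose $l$-th transition density is proportional to $\widetilde T(\xi^0_{l-1},x)(\widetilde T^{n-l}1)(x)$.
By~\eqref{eq:doeblin}, the ratio of the maximum to the minimum of $\widetilde T^{l}1$ is bounded uniformly in $l$. Hence $d^0_l\le C$.
By~\eqref{eq:doeblin} again, the density of $\xi^0_{l-1}$ is bounded below for $l>n_0+2$.
So the event $\{p\xi^0_{l-1}\le y_0/p\}$ has probability at least $1/C$.

On this event the conditional support of $\xi^0_l$ is all of $[y_0/p,y_0+a]$, while that of $\xi^1_l$ is contained in $[y_1/p,y_1+a]$.
The integral of $d^j_l$ over $U_l$ is the length of the conditional support. Therefore, on this event,
$$
\bE[d^0_l-d^1_l\mid U_1,\ldots,U_{l-1}]\ge(1/p-1)(y_1-y_0).
$$
Each term of~\eqref{eq:knothe} with $l>n_0+2$ is thus at least $\varepsilon(y_1-y_0)^2$. This proves~\eqref{eq:concave}.

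Let $v_*$ be a global minimizer of $\theta$ and take $w=-\theta(v_*)$.
Then $g(w,\cdot)\le0$, with equality at $v_*$, so~\eqref{eq:concave} gives $g(w,y)\le-2\varepsilon(y-v_*)^2$ on compact intervals.
By~\eqref{eq:gtheta} and Lemma~\ref{lem:shape}, $v_*$ is unique and $\theta''(v_*\pm)>0$.
Next let $y\ne v_*$ and $w=-\theta(y)$.
The function $g(w,\cdot)$ is concave, vanishes at $y$ and is positive at $v_*$. So it grows at least linearly from $y$ towards $v_*$, and~\eqref{eq:gtheta} gives $\theta'(y)\ne0$.
The asymptotics now follow from Theorem~\ref{thm:tail}(i) and~(iii).
\end{proof}

\begin{remark}[Explicit constants]
Let $m=c=1$. For $p^2u\le b<pu$ only two words contribute to~\eqref{eq:words}, and $\theta(b,u)$ solves
$$
\lambda\int_{b/p}^ue^{(1-p)(\theta-\lambda)x}\,dx=1 .
$$
Suppose that $\varrho e^{-a\varrho}=\lambda p^{p/(1-p)}$ has a root with $a\varrho>\frac{1+p}{1-p}\log\frac1p$. For $p=1/2$ this means $\lambda a<\frac34\log2$.
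Implicit differentiation shows that~\eqref{eq:main} holds for all $v>v_*$, with
$$
\theta_*=\lambda+\varrho,\qquad
v_*=\frac p{1-p}\Bigl(a-\frac{\log(1/p)}{(1-p)\varrho}\Bigr),\qquad
\kappa=3\left(\frac{\pi^2p\varrho}{2(1-p)^2(a\varrho-1)}\right)^{1/3}.
$$
\end{remark}

\section{Mean-reverting diffusions}\label{sec:diffusions}
The infimum of an AIMD process moves only by jumps. We finally show that~\eqref{eq:main} also holds, with the same expression for $\kappa$, when the infimum moves continuously.

Let $X$ be a recurrent diffusion on $\bR$ solving $dX=\mu(X)\,dt+\sigma(X)\,dB$ with $X(0)=v$.
Assume that $\mu$ and $\sigma$ are smooth, that $\sigma$ is positive and bounded, and that $\mu(x)\to+\infty$ as $x\to-\infty$.
Let $\theta(b,u)$ be the principal Dirichlet eigenvalue of $-\frac12\sigma^2\partial_x^2-\mu\partial_x$ on $(b,u)$.
As before, put $\theta(y)=\theta(y,y+a)$ and $r(y)=\partial_b\theta(y,y+a)$.

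\begin{theorem}[Diffusions]\label{thm:diffusion}
Suppose that $\theta$ attains its infimum $\theta_*$ over $(-\infty,v]$ at a single point $v_*<v$, and that $\theta''(v_*)>0$. Then~\eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Let $H(w,y)=\bE_ye^{-w\tau_a}$.
Choose $v_-<v_*$ such that $\mu-\sigma^2/2\ge\theta_*+1$ on $(-\infty,v_-+a]$.
For the process started at $v_-$, the quantity $\exp((\theta_*+1)t-X(t))$ is a supermartingale up to $\tau_a$, and $X\le v_-+a$ until that time.
So $H(\cdot,v_-)$ is analytic in $\Re w>-\theta_*-1$.

Let $W(\cdot,b)$ and $U(\cdot,b)$ solve $\frac12\sigma^2f''+\mu f'=wf$, with $(f,f')(b)$ equal to $(0,1)$ and $(1,0)$ respectively.
Put $D(w,y)=W(y+a,y)$ and $R(w,y)=-U(y+a,y)/D(w,y)$.
Lehoczky's formula~\cite{Lehoczky}, in the form of~\cite[Theorems~3.1 and~3.7]{SV} applied to $-X$, states that for $w>0$,
\begin{equation}\label{eq:lehoczky}
H(w,v)=H(w,v_-)\exp\Bigl(\int_{v_-}^vR(w,x)\,dx\Bigr)+\int_{v_-}^v\exp\Bigl(\int_y^vR(w,x)\,dx\Bigr)\frac{dy}{D(w,y)} .
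\end{equation}
The zeros of the entire function $D(\cdot,y)$ are the negatives of the Dirichlet eigenvalues, so they are real and simple.
In particular $\theta$ and $r$ are smooth. As in Lemma~\ref{lem:restart}, formula~\eqref{eq:lehoczky} extends to $\Re w>-\theta_*$.

Comparing initial values gives $\partial_bW=-U+2\mu(b)\sigma(b)^{-2}W$.
Hence the residue of $R(\cdot,y)$ at $-\theta(y)$ is $\partial_bW/\partial_wW=r(y)$.
It is positive, since at that point $\partial_wW>0$ and, by the Wronskian identity, $U(y+a,y)<0$.

Define $\beta_\zeta$, $\Phi$, $\Psi$ and $L$ as in Section~\ref{sec:reflected}, with $V=[v_-,v]$ and $w=\zeta-\theta_*$.
Then $R-\beta_\zeta$ and $1/(\beta_\zeta D)$ extend continuously to $\{\Re\zeta\ge0\}\times V$.
So, for bounded $\zeta$, the part of the last integral in~\eqref{eq:lehoczky} over $y>y_0$ is at most
$$
C\int_{y_0}^v|\beta_\zeta(y)|\exp\Bigl(\int_y^v|\beta_\zeta|\Bigr)dy\le C\exp\Bigl(\Psi(\zeta)-\int_{v_-}^{y_0}|\beta_\zeta|\Bigr).
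$$
Taking $y_0=v_-$ gives~\eqref{eq:Lbound} with $\chi=0$.
As $\zeta\to0$ and then $y_0\uparrow v_*$, this bound is $o(e^\Psi)$.
For fixed $y_0<v_*$, the rest of~\eqref{eq:lehoczky} divided by $e^{\Phi(\zeta)}$ has a positive limit as $\zeta\to0$. This limit increases with $y_0$ and is bounded.
This proves~\eqref{eq:Llimit}.
The derivation of~\eqref{eq:main} in Theorem~\ref{thm:tail} uses only \eqref{eq:Lbound}, \eqref{eq:Llimit} and the smoothness of $\theta$ and $r$, so it applies here.
\end{proof}

\begin{corollary}[Ornstein--Uhlenbeck process]\label{cor:OU}
If $dX=-X\,dt+dB$, then~\eqref{eq:main} holds for every $a>0$ and every $v>v_*=-a/2$.
\end{corollary}

\begin{proof}
Multiplication by $e^{-x^2/2}$ turns the eigenvalue equation into $f''=(x^2-1-2\theta)f$.
Symmetric decreasing rearrangement preserves $\int f^2$ and does not increase $\int f'^2$. It strictly decreases $\int x^2f^2$ when the support of $f$ is not symmetric.
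So the centred window is the unique minimizer.

Let $h=a/2$, and let $f_0$ and $f_1$ be the even and odd solutions with $f_0(0)=f_1'(0)=1$.
The ratio $F=f_0/f_1$ is odd and satisfies $F'=-f_1^{-2}$.
Near the centred window, $\theta(b,u)$ is determined by $F(u)=F(b)$. Implicit differentiation gives
$$
\frac{\theta''(v_*)}{r(v_*)}=-\frac{2F''(h)}{F'(h)}=\frac{4f_1'(h)}{f_1(h)} .
$$
At $\theta=\theta_*$, both solutions are positive on $(0,h)$. Moreover $f_1(h)>0$, $f_0(h)=f_0''(h)=0$ and $f_0'(h)<0$.
The equation gives $(f_0''f_1-f_0'f_1')'=2xf_0f_1$.
Integrating over $(0,h)$ yields $-f_0'(h)f_1'(h)>0$. Hence $\theta''(v_*)>0$, and Theorem~\ref{thm:diffusion} applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Breiman} L.~Breiman, \emph{Probability}, Addison-Wesley, 1968.
\bibitem{CV} N.~Champagnat and D.~Villemonais, Quasi-stationary distributions in reducible state spaces, arXiv:2201.10151.
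\bibitem{DP} B.~D'Auria and Z.~Palmowski, Exit problems for additive-increase and multiplicative-decrease Markov-modulated processes, arXiv:2609.36269.
\bibitem{DGR} V.~Dumas, F.~Guillemin and Ph.~Robert, A Markovian analysis of additive-increase multiplicative-decrease algorithms, \emph{Adv. Appl. Probab.} 34 (2002), 85--111.
\bibitem{HKPS} R.~van der Hofstad, S.~Kapodistria, Z.~Palmowski and S.~Shneer, Unified approach for solving exit problems for additive-increase and multiplicative-decrease processes, \emph{J. Appl. Probab.} 60 (2023), 85--105.
\bibitem{IP} J.~Ivanovs and Z.~Palmowski, Occupation densities in solving exit problems for Markov additive processes and their reflections, \emph{Stochastic Process. Appl.} 122 (2012), 3342--3360.
\bibitem{Knothe} H.~Knothe, Contributions to the theory of convex bodies, \emph{Michigan Math. J.} 4 (1957), 39--52.
\bibitem{LLZ} D.~Landriault, B.~Li and H.~Zhang, A unified approach for drawdown (drawup) of time-homogeneous Markov processes, \emph{J. Appl. Probab.} 54 (2017), 603--626.
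\bibitem{Lehoczky} J.~P. Lehoczky, Formulas for stopped diffusion processes with stopping times based on the maximum, \emph{Ann. Probab.} 5 (1977), 601--607.
\bibitem{Pistorius} M.~R. Pistorius, On exit and ergodicity of the spectrally one-sided L\'evy process reflected at its infimum, \emph{J. Theoret. Probab.} 17 (2004), 183--220.
\bibitem{Prekopa} A.~Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem{SV} P.~Salminen and P.~Vallois, Drawdowns of diffusions, arXiv:2411.18374.
\bibitem{Schaefer} H.~H. Schaefer, \emph{Banach Lattices and Positive Operators}, Springer, 1974.
\bibitem{Widder} D.~V. Widder, \emph{The Laplace Transform}, Princeton University Press, 1941.
\bibitem{Wright} E.~M. Wright, On the coefficients of power series having exponential singularities (second paper), \emph{J. London Math. Soc.} 24 (1949), 304--309.
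\end{thebibliography}

\end{document}
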